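\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{slem}{Lemma}
\renewcommand{\theslem}{S.\arabic{slem}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rem}{\mathcal{R}}
\numberwithin{equation}{section}

\begin{document}
\title{\scshape When heterogeneous sites need not be pooled: a site-level criterion for efficient distributed inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multicenter studies often estimate a common parameter while giving each site its own nuisance parameter. Distributed estimators are known to match the pooled analysis in particular models, under model-specific limits on the number of sites. We show that this match is a consequence of the heterogeneity itself. We consider $K\to\infty$ independent sites, a common parameter of fixed dimension $p$, and nuisance parameters that vary freely over arbitrary sets, under uniform information and quadratic-mean smoothness conditions. If any pooled estimator attains the Cram\'er--Rao bound uniformly, then the sites can approximate their efficient scores, each from its own data, with negligible total bias. Conversely, given a pilot estimator that uses a vanishing fraction of the sites and converges faster than a single-site standard error, this criterion yields an efficient estimator for which every other site sends one message of $p$ numbers, in $o(\log K)$ batches. Thus one algorithm is efficient whenever any pooled method is, whatever the site sizes and the nuisance dimension. The same construction reproduces pooled estimators that have a uniform sandwich expansion. For a scalar parameter, a variant matches any site-additive precision guarantee of a uniformly asymptotically normal pooled estimator with no influential site. The equivalence can fail when the nuisance parameter is shared.

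\bigskip
\noindent\emph{KEY WORDS}: Distributed inference; efficient score; incidental parameters; minimax duality; two-index asymptotics
\end{abstract}

Clinical research networks can rarely move patient records to one place, and their sites differ in population, measurement and practice. A standard model for this situation has a parameter $\beta$ common to all $K$ sites and a separate nuisance parameter $\gamma_j$ at each site. The investigators then want to know what they lose by exchanging summaries in place of records.

The question has been answered one class of models at a time. \citet{lin} showed that inverse-variance meta-analysis is asymptotically as efficient as pooled maximum likelihood when the studies are large. \citet{duan} extended the surrogate likelihood of \citet{wang} and \citet{jordan} to site-specific nuisance parameters. In smooth parametric models with $n$ observations per site, their estimator attains the Cram\'er--Rao bound when $K\asymp n^r$ with $r<1$. \citet{gu} treated M-estimation and reached $K=o(n^2)$ by bias correction. \citet{duan} asked for extensions to high-dimensional nuisance parameters and to models defined by estimating equations, in which a parametric density ratio is unavailable.

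The pooled benchmark is itself unsettled. Maximum likelihood is generally biased once $K$ is comparable to $n$ \citep{neyman,li}, and better pooled estimators exist. The leading bias can be removed \citep{li,hahn}, and in smooth likelihood models \citet{bjw} allow $K=o(n^q)$ for any fixed $q$. A comparison with one pooled estimator therefore leaves open that another succeeds where every distributed method fails.

In this paper we rule that out, under conditions that restrict neither the size of the nuisance spaces nor the growth of $K$ relative to $n$. We assume that $K\to\infty$, that $\beta$ has fixed dimension, that the $\gamma_j$ vary freely, and that the scores satisfy uniform moment and smoothness conditions. Theorem~\ref{t1} shows that if some pooled estimator is uniformly efficient, then a convex program posed separately at each site has vanishing average value. Theorem~\ref{t2} turns the solutions of these programs, together with a rough pilot estimator, into an efficient distributed estimator. Both results extend to estimators with a sandwich expansion, efficient or not. Theorem~\ref{t3} treats scalar estimators for which no expansion is assumed. Proposition~\ref{p1} shows that heterogeneity is essential: with a shared nuisance parameter, matching the pooled analysis can require arbitrarily many bits.

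Two earlier results are close to ours in method. \citet{klaassen} showed, for identically distributed data, that asymptotically linear estimation requires a nearly unbiased estimator of the influence function. His estimator uses the whole sample, whereas we must show that each site can do without the others. \citet{pw}, following \citet{donoho} and \citet{jn}, used convex duality to show that additive statistics estimate linear functionals of latent parameters optimally up to a constant factor. We borrow their use of a minimax theorem. Our parameter is structural, and we retain the exact asymptotic variance at every nuisance configuration. This is achieved by applying the projection of \citet{hajek68} to the pooled estimator under each product prior.

\section{The surrogate efficient score approach for parametric models}

We first recall the approach of \citet{duan}. Site $j$ has $n$ observations from $f(y;\beta,\gamma_j)$, with $\gamma_j$ of fixed dimension. Its normalized efficient score is
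\[
s_j=n^{-1/2}\sum_{i=1}^n\big\{\nabla_\beta\log f(Y_{ij};\beta,\gamma_j)-I^{(j)}_{\beta\gamma}(I^{(j)}_{\gamma\gamma})^{-1}\nabla_\gamma\log f(Y_{ij};\beta,\gamma_j)\big\},
\]
where $I^{(j)}$ is the information matrix. Each site evaluates this score at an initial estimate of $\beta$ and a local estimate of $\gamma_j$. A lead site reweights its own observations by density ratios to approximate how the average score varies with $\beta$, and solves the resulting equation.

The plug-in score is close to $s_j$, but it typically has bias of order $n^{-1/2}$. The average of $K$ scores has standard deviation of order $K^{-1/2}$, which explains the requirement $K=o(n)$. This suggests replacing the plug-in score by the best approximation to $s_j$ under a bias penalty of weight $K^{1/2}$.

\section{Minimax surrogate score method for general heterogeneous models}

Site $j$ holds data $D_j$ with density $f_j(\cdot\,;\theta_j)$ relative to a $\sigma$-finite measure, where $\theta_j=(\beta,\gamma_j)$, $\beta\in\B\subset\mathbb R^p$, and $\gamma_j$ lies in an arbitrary nonempty set $\Gamma_j$. The sites are independent. They may have different models, and observations within a site may be dependent. We call $\Theta=(\beta,\gamma_1,\dots,\gamma_K)$ a configuration. A number $n\ge1$ measures the information per site, and $N=Kn$. A pooled estimator is any function of $D_1,\dots,D_K$ and of independent randomization.

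Let $s_j(\theta_j)=s_j(D_j;\theta_j)\in\mathbb R^p$ be the site's score along a least favourable path, divided by $n^{1/2}$. The properties we need are listed in Section~\ref{sec:main}. More generally, a \emph{target} is a family of centred functions $\phi_j(\theta_j)=\phi_j(D_j;\theta_j)\in\mathbb R^p$. Write
\[
\bar I=\frac1K\sum_j\E(s_js_j^\top),\quad \bar A=\frac1K\sum_j\E(\phi_js_j^\top),\quad \bar\Sigma=\frac1K\sum_j\E(\phi_j\phi_j^\top),\quad S_\phi=K^{-1/2}\sum_j\phi_j,
\]
all evaluated at $\Theta$. An estimator is \emph{linear with target $\phi$} if
\begin{equation}\label{lin}
N^{1/2}(\hat\beta-\beta)=\bar A^{-1}S_\phi+o_P(1)\quad\text{uniformly in }\Theta.
\end{equation}
This is the usual sandwich expansion for estimating equations. The main case is $\phi=s$.

For $b\in\B$ and a measurable function $\psi$ of $D_j$ alone, define
\begin{align*}
\Lambda_j(\psi;b)&=\sup_{\gamma\in\Gamma_j}\E_{b,\gamma}|\psi-\phi_j(b,\gamma)|^2+K^{1/2}\sup_{\gamma\in\Gamma_j}|\E_{b,\gamma}\psi|,\\
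\Lambda(\phi)&=\sup_{b\in\B}\frac1K\sum_{j=1}^K\inf_\psi\Lambda_j(\psi;b).
\end{align*}
The \emph{minimax surrogate score} $\psi_j^b$ is any function within $1/K$ of the infimum. It solves a convex problem that involves only the model at site $j$.

The surrogate scores need not be smooth in $b$, so we do not solve an equation in them. We update $b$ using fresh sites at each step, in the manner of \citet{rm}. Let $[x]_\lambda=x\min(1,\lambda/|x|)$. Fix a finite grid in $\B$ that is within $n^{-1/2}K^{-1}$ of every point of $\B$. Let $\Pi$ denote projection onto $\B$ followed by rounding to the grid. Choose $x_0$ and $c_0>0$ so that $x_0$ and $x_k=x_0+c_0e_k$ lie in $\B$, where $e_1,\dots,e_p$ are the coordinate vectors.

The algorithm takes a pilot estimator $\bar\beta$ and two small numbers $\epsilon$ and $\eta$. In the operation $\textsc{Query}(b,r,m)$, the coordinator draws $m$ sites at random from those not yet used, the pilot's sites counting as used. Each drawn site returns
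\[
\chi_j=[\psi_j^b(D_j)]_{1/(\eta r)},
\]
and the result is the average of these messages. Put $\rho=\eta^{1/4}$, $\bar r=(4+\mathrm{diam}\,\B)\epsilon$, and
\begin{equation}\label{tune}
r_t=2\epsilon\rho^t,\qquad R=K^{1/2}r_T,\qquad m_t=\lceil KR^{-3/2}\rho^{T-t}\rceil,
\end{equation}
where $T$ is the largest $t$ with $K^{1/2}r_t\ge\rho^{-2}$.

\begin{algorithm}[h]
\caption{The minimax surrogate score estimator}
\begin{algorithmic}[1]
\STATE Set $b_0=\Pi(\bar\beta)$
\STATE For $k=0,\dots,p$, obtain $\bar\chi^{(k)}=\textsc{Query}(\Pi\{b_0+\epsilon n^{-1/2}(x_k-b_0)\},\bar r,\lceil\epsilon K\rceil)$
\STATE Let $\hat A$ be the matrix with $k$th column $(\bar\chi^{(0)}-\bar\chi^{(k)})/(c_0\epsilon)$, or the identity if this is singular
\STATE For $t=1,\dots,T$, set $b_t=\Pi\{b_{t-1}+n^{-1/2}\hat A^{-1}\textsc{Query}(b_{t-1},r_{t-1},m_t)\}$
\STATE Query all remaining sites at $(b_T,r_T)$; let $\bar\chi$ and $\hat\Sigma$ be the averages of $\chi_j$ and $\chi_j\chi_j^\top$
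\STATE Output $\tilde\beta=b_T+n^{-1/2}\hat A^{-1}\bar\chi$ and $\tilde V=\hat A^{-1}\hat\Sigma\hat A^{-\top}$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{r:bits}
Apart from the pilot, each site is contacted once and returns $p$ numbers. No nuisance estimate or Hessian is transmitted, and the coordinator needs no individual-level data. Each coordinate of a message may be rounded at random, without bias, to a multiple of $\eta$. Theorem~\ref{t2} remains true, and a message then has $O(p\log K)$ bits.
\end{remark}

\section{Main Results}\label{sec:main}

Limits are taken as $K\to\infty$. The number $n$, the sets $\Gamma_j$ and the densities may change with $K$ in any way, and $n$ may stay bounded. All order symbols are uniform in $\Theta$. Positive constants $c,C,\mu_-,\mu_+$ do not depend on $K$, $j$ or $\Theta$, and neither does the nondecreasing function $\omega$, which satisfies $\omega(t)\ge t$ and $\omega(0+)=0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ or operator norm, and $q_j(\theta)=f_j(\cdot\,;\theta)^{1/2}$.

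\begin{assumption}[Heterogeneity]\label{a1}
The set $\B$ is a fixed compact convex subset of $\mathbb R^p$ with nonempty interior. Every configuration in $\B\times\Gamma_1\times\dots\times\Gamma_K$ is allowed.
\end{assumption}

\begin{assumption}[Information]\label{a2}
We have $\bar I\succeq\mu_-I_p$, and for all $j$, $\theta$ and $0<t\le1$,
\begin{equation}\label{mom}
\E_\theta s_j(\theta)=0,\qquad \E_\theta|s_j(\theta)|^2\le\mu_+,\qquad \E_\theta\big[|s_j(\theta)|^21\{|s_j(\theta)|>1/t\}\big]\le\omega(t)^2.
\end{equation}
\end{assumption}

\begin{assumption}[Smoothness]\label{a3}
Let $\theta=(\beta,\gamma)\in\B\times\Gamma_j$, $b\in\B$ and $h=n^{1/2}(\beta-b)$, with $|h|\le1$. There is $\theta^b=(b,\gamma^b)$, with $\gamma^b\in\Gamma_j$, such that
\begin{align}
\|q_j(\theta^b)-q_j(\theta)+\tfrac12h^\top s_j(\theta)q_j(\theta)\|&\le|h|\,\omega(|h|),\label{dqm}\\
\|s_j(\theta^b)q_j(\theta^b)-s_j(\theta)q_j(\theta)\|&\le\omega(|h|).\label{cont}
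\end{align}
\end{assumption}

\begin{assumption}[Pilot]\label{a4}
For a known sequence $\epsilon\to0$ with $\epsilon\ge K^{-1/4}$, an estimator $\bar\beta$ based on a fixed set of at most $\epsilon K$ sites satisfies $\pr(n^{1/2}|\bar\beta-\beta|>\epsilon)=o(1)$.
\end{assumption}

Assumption~\ref{a3} is continuous differentiability in quadratic mean along one path through each parameter value. It requires no smoothness in other nuisance directions, and no identifiability of $\gamma_j$. When a site has $n$ independent and identically distributed observations, it suffices to check (\ref{mom})--(\ref{cont}) for one observation; see Lemma~\ref{s1}. Assumption~\ref{a4} holds if the sites have local estimators with bias $o(n^{-1/2})$ and variance $O(1/n)$, since we can average $\lceil K^{1/2}\rceil$ of them. The pilot may be far from $N^{1/2}$-consistent.

A target $\phi$ is \emph{regular} if it satisfies (\ref{mom}) and (\ref{cont}) in place of $s$, with the same $\theta^b$, and $\|\bar A^{-1}\|\le1/\mu_-$. In particular $s$ is regular. An estimator is \emph{uniformly normal with variance $V(\Theta)$} if the bounded Lipschitz distance between the law of $N^{1/2}(\hat\beta-\beta)$ and $\mathcal N\{0,V(\Theta)\}$ is $o(1)$. It is \emph{efficient} if this holds with $V=\bar I^{-1}$, the Cram\'er--Rao bound.

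Our main tool is a nonasymptotic lemma that converts pooled statistics into local ones. A product prior $G=G_1\times\dots\times G_K$ always has finitely supported factors. Under $\E_G$, the $\gamma_j$ are drawn from $G$ and the data are then drawn from the model.

\begin{lemma}\label{l1}
Fix $\beta=b$. For each $j$ and $\gamma\in\Gamma_j$, let $\phi_{j\gamma}$ be a real function of $D_j$ with $\E_\gamma\phi_{j\gamma}=0$ and $\E_\gamma\phi_{j\gamma}^2\le C_0$, and let $0\le w_{j\gamma}\le C_0$. Put $S_\phi=K^{-1/2}\sum_j\phi_{j\gamma_j}$ and $w_G=K^{-1}\sum_j\E_Gw_{j\gamma_j}$. Let $0<\delta\le1/16$ and $\lambda\ge0$. Suppose that for each product prior $G$ there is a bounded pooled statistic $U$ such that
\begin{enumerate}
\item[(a)] $|\E_\Theta U|\le\delta$ for every $\Theta\in\{b\}\times\Gamma_1\times\dots\times\Gamma_K$;
\item[(b)] $\var_G(U)-2\E_G(US_\phi)+w_G\le\delta$;
\item[(c)] the projections $g_j=\E_G(U\mid D_j)-\E_GU$ satisfy $\sum_j\E_G(|g_j|-\lambda)_+^2\le\delta$.
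\end{enumerate}
Then there are functions $\psi_j(D_j)$, bounded by $K^{1/2}(\lambda+C\delta^{1/2})$, such that
\[
\frac1K\sum_j\sup_\gamma\big\{\E_\gamma(\psi_j^2-2\psi_j\phi_{j\gamma})+w_{j\gamma}\big\}\le C\delta^{1/8},\qquad K^{-1/2}\sum_j\sup_\gamma|\E_\gamma\psi_j|\le C\delta^{1/8},
\]
where $C$ depends only on $C_0$.
\end{lemma}

The projections $g_j$ are local, but they depend on $G$, and under another prior their biases can accumulate over sites. Condition (a) shows that their bias in any one direction can be removed at a small cost in variance. A minimax theorem then produces a single family that works for all configurations.

\begin{theorem}\label{t1}
Suppose Assumptions~\ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(i)] If some pooled estimator is linear with a regular target $\phi$, then $\Lambda(\phi)\to0$.
\item[(ii)] Every efficient pooled estimator is linear with target $s$. Hence, if one exists, $\Lambda(s)\to0$.
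\end{enumerate}
\end{theorem}

The next theorem shows that this necessary condition is all that Algorithm 1 requires.

\begin{theorem}\label{t2}
Suppose Assumptions~\ref{a1}--\ref{a4} hold, $\phi$ is regular, and $\Lambda(\phi)\to0$. Run Algorithm 1 with
\[
\eta=\max\{\omega(\bar r^{1/2}),\ \Lambda(\phi)+1/K\}^{1/2}.
\]
Then $\tilde\beta$ is linear with target $\phi$, and $\tilde V=\bar A^{-1}\bar\Sigma\bar A^{-\top}+o_P(1)$. For large $K$ the number of queries is at most
\[
p+2+\frac{2\log K}{\log(1/\eta)}=o(\log K).
\]
It is bounded if $\Lambda(\phi)+\epsilon\le CK^{-c}$ and $\omega(t)\le Ct^c$.
\end{theorem}

\begin{corollary}\label{c1}
Under Assumptions~\ref{a1}--\ref{a4}, the following are equivalent:
\begin{enumerate}
\item[(i)] some pooled estimator is efficient;
\item[(ii)] $\Lambda(s)\to0$;
\item[(iii)] Algorithm 1 with target $s$ is efficient for some choice of $\eta$.
\end{enumerate}
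When they hold and $\eta$ is as in Theorem~\ref{t2}, $N(\tilde\beta-\beta)^\top\tilde V^{-1}(\tilde\beta-\beta)\to\chi_p^2$ in law, uniformly in $\Theta$. Moreover, if a pooled estimator $\hat\beta$ is linear with any regular target, Algorithm 1 with that target gives $\tilde\beta-\hat\beta=o_P(N^{-1/2})$.
\end{corollary}

\begin{remark}
The corollary determines how many sites can be combined efficiently. Suppose that all sites have the same model, and let $\mathfrak b_n(\delta)$ be the least worst-case bias of a local statistic whose mean squared distance from the score is at most $\delta$:
\[
\mathfrak b_n(\delta)=\sup_b\inf\Big\{\sup_\gamma|\E_{b,\gamma}\psi|:\ \sup_\gamma\E_{b,\gamma}|\psi-s_1(b,\gamma)|^2\le\delta\Big\},\qquad\inf\emptyset=\infty.
\]
Condition (ii) says that $K\mathfrak b_n(\delta)^2\to0$ for every $\delta>0$. The threshold for $K$ is thus a single-site quantity, and it is the same for pooled and distributed inference.
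\end{remark}

\begin{remark}
Algorithm 1 does not use the pooled estimator, whose existence only certifies that the algorithm works. Under our assumptions, any uniform efficiency theorem for a pooled method therefore transfers to Algorithm 1 with the same range of $K$, $n$ and nuisance dimension. The same applies to uniform sandwich expansions for estimating equations and moment methods. In this sense the corollary answers the questions of \citet{duan} recalled above, for $\beta$ of fixed dimension.
\end{remark}

Finally, we show that the free variation of the nuisance parameters cannot be dropped.

\begin{proposition}\label{p1}
For any sequence of positive integers $m=m_K$ there is a model with $p=n=1$ that satisfies Assumptions~\ref{a1}--\ref{a4}, except that $\gamma_1=\dots=\gamma_K$ is imposed, and has the following properties. An efficient pooled estimator exists. Yet any estimator $\tilde\beta$ computed from an interactive randomized protocol in which the sites send at most $m/4$ bits in total satisfies
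\[
\sup_\Theta\pr\big(N^{1/2}|\tilde\beta-\beta|\ge K^{1/4}/2\big)\ge(1-2^{-m/4})/2.
\]
\end{proposition}

\section{Match pooled estimators without a linear expansion}

When the Cram\'er--Rao bound is out of reach, a good pooled estimator need not satisfy (\ref{lin}). For scalar $\beta$ we can still match its precision, provided that the guarantee adds up over sites and that no single site has a noticeable influence.

\begin{theorem}\label{t3}
Let $p=1$ and suppose Assumptions~\ref{a1}--\ref{a4} hold. Let $w_j(\theta)\in[0,\mu_+]$ satisfy $|w_j(\theta^b)-w_j(\theta)|\le\omega(|h|)$ and $\bar w=K^{-1}\sum_jw_j(\theta_j)\ge\mu_-$. Suppose that a pooled estimator $\hat\beta$ is uniformly normal with variance at most $1/\bar w$. Suppose also that there are statistics $\hat\beta_{-j}$, not using $D_j$, with
\[
N^{1/2}\max_j|\hat\beta-\hat\beta_{-j}|=o_P(1).
\]
Let $L_K\to\infty$ arbitrarily slowly, and let $z$ be the $1-\alpha/2$ standard normal quantile. Then there is a protocol with $O(\log K)$ batches, in which each site outside the pilot sends one message of at most $L_K$ numbers, that outputs an estimator $\tilde\beta$ and a set $\mathcal C$ with $\pr(\beta\in\mathcal C)=1-\alpha+o(1)$. For an event $\mathcal E$ of probability $1-o(1)$,
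\[
\E\{N\bar w(\tilde\beta-\beta)^21_{\mathcal E}\}\le1+o(1),\qquad \E\{(N\bar w)^{1/2}\,\mathrm{Leb}(\mathcal C)\,1_{\mathcal E}\}\le2z+o(1).
\]
\end{theorem}

\begin{remark}
Constant functions $w_j$ are allowed. Any bound on the worst-case asymptotic variance of such a pooled estimator is therefore also a bound on the asymptotic mean squared error of a distributed one. The theorem does not require $\Lambda(s)\to0$.
\end{remark}

\section{Application to a partially linear model}

We illustrate both directions of Corollary~\ref{c1} with an infinite-dimensional nuisance parameter. Site $j$ observes $n$ independent copies of $(Y,X,Z)$, where
\[
X=m_j(Z)+\xi,\qquad Y=\ell_j(Z)+\beta\xi+e,\qquad\beta\in[-1,1],
\]
and $\xi,e$ are independent standard normal variables, independent of $Z$. Thus $Y=\beta X+(\ell_j-\beta m_j)(Z)+e$. The confounder $Z$ has an arbitrary unknown site-specific density on $[0,1]^d$. The functions $m_j$ and $\ell_j$ are bounded by one and H\"older continuous with constant one and exponent $\nu\in(0,1]$. Both $d$ and $\nu$ are fixed. The efficient score is $s_j=n^{-1/2}\sum_i\xi_{ij}e_{ij}$.

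\begin{corollary}\label{c2}
In this model, an efficient pooled estimator exists if and only if $K=o(n^{4\nu/d-1})$. In that case a pilot requiring two numbers per site exists, and Algorithm 1 is efficient.
\end{corollary}

For Lipschitz confounding in one dimension the condition is $K=o(n^3)$. The exponent vanishes at $\nu=d/4$, the familiar single-sample boundary \citep{robins}.

\section{Discussion}

Pooling can help by letting one site learn about the nuisance parameter of another. When the nuisance parameters are unrelated and the guarantee must hold at every configuration, our results show that this brings no gain in attaining the Cram\'er--Rao bound. The search for an efficient method then reduces to an approximation problem at each site.

Several limitations remain. The pilot is assumed. Although each site is contacted once, the batches are sequential, and we do not show that their number is optimal. We bound communication but not computation: the convex program may be hard to solve for large sample spaces, and we report no numerical experiments. The dimension of $\beta$ is fixed, and it must include everything that the sites share. Theorem~\ref{t3} does not cover vector parameters or precision guarantees that are not additive over sites.

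\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Appendix A: theoretical lemmas}

The first two lemmas are uniform versions of standard facts.

\begin{slem}\label{s1}
(a) Let $q_i,q_i'$ be square roots of probability densities, with $q_i'=q_i+\frac12x_iq_i+e_i$, $x_iq_i\in L^2$ and $\int x_iq_i^2=0$. Let $\mathbf q,\mathbf q'$ be their tensor products over $i=1,\dots,k$, and $H^2=\sum_i\|q_i'-q_i\|^2$. Then $\|\mathbf q'-\mathbf q\|\le H$ and
\[
\Big\|\mathbf q'-\mathbf q-\tfrac12\sum_ix_i\,\mathbf q\Big\|\le2H^2+\Big(\sum_i\|e_i\|^2\Big)^{1/2}.
\]
(b) The variables $|k^{-1/2}\sum_{i\le k}x_i|^2$, over all $k$ and all independent $x_i$ obeying the bounds (\ref{mom}), are uniformly integrable.

(c) If (\ref{mom})--(\ref{cont}) hold for one observation with $n=1$, they hold for $n$ independent copies and the normalized sum of their scores, with a larger $\omega$ that does not depend on $n$.
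\end{slem}

\begin{slem}\label{s2}
Under Assumptions~\ref{a1}--\ref{a3}, let $\hat\beta$ be uniformly normal with bounded variance $V$. If $M\to\infty$ slowly enough, $W=[N^{1/2}(\hat\beta-\beta)]_M$ satisfies
\[
\E W=o(1),\qquad\E(WW^\top)=V+o(1),\qquad\E(WS_s^\top)=I_p+o(1).
\]
\end{slem}

The next lemma carries the moments of a surrogate score from $b$ to the true parameter.

\begin{slem}\label{s3}
Under Assumptions~\ref{a2} and \ref{a3}, fix a site and let $h=n^{1/2}(\beta-b)$, $|h|\le r\le1$, $r>0$, and $\omega(r^{1/2})\le\eta^2\le1$. Let $q$ and $\E$ refer to $\theta$, and let $q'$, $s'$ and $\E'$ refer to $\theta^b$. If $\sigma^2=\E'|\psi|^2<\infty$ and $\chi=[\psi]_{1/(\eta r)}$, then
\[
\|\chi(q-q')\|\le C\eta(1+\sigma),\qquad|\E\chi-\E'\psi-\E'(\psi s'^\top)h|\le C\eta r(1+\sigma^2).
\]
\end{slem}

\begin{slem}\label{s4}
Suppose there are matrices $A_j^b$, with average $\bar A^b$, such that whenever $h=n^{1/2}(\beta-b)$, $|h|\le r$ and $K^{-1/2}\le r\le\bar r$, the messages at $(b,r)$ satisfy
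\begin{equation}\label{msg}
\frac1K\sum_j\big(\E|\chi_j|^2+\|A_j^b\|^2\big)\le C,\qquad\frac1K\sum_j|\E\chi_j-A_j^bh|\le C\eta r.
\end{equation}
Suppose that at most $\pi K$ sites, with $\pi\le1/2$, are used before the last query.

(a) Given the past, a query of size $m$ at such a pair $(b,r)$ returns $\bar A^bh+O\{(\eta+\pi^{1/2})r\}+\xi$, where $\E|\xi|^2\le C/m$.

(b) Run line 4 of Algorithm 1 with a previously determined matrix $Q$ in place of $\hat A^{-1}$, and with (\ref{tune}) for any $\rho\le1-c$ and $T$ such that $R\ge1$. Suppose that $\|Q\|\le C$, that $\|I_p-Q\bar A^b\|\le(1-c)\rho$ for all $b$ as above, and that $\eta+\pi^{1/2}+K^{-1/2}=o(\rho)$. If $n^{1/2}|\beta-b_0|\le r_0$, then for large $K$, $n^{1/2}|\beta-b_T|\le r_T$ with conditional probability at least $1-CR^{-1/2}$.
\end{slem}

\section*{Appendix B: proofs of the results in the main paper}

\subsection*{Proof of Lemma~\ref{l1}}
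Write $\ell_{j\gamma}(\psi)=\E_\gamma(\psi^2-2\psi\phi_{j\gamma})+w_{j\gamma}$, and note that $\ell_{j\gamma}\ge-C_0$. For a product prior $G$ and finitely supported signed measures $\nu_j$ on $\Gamma_j$ with $|\nu_j|(\Gamma_j)\le1$, define
\[
J(\psi;G,\nu)=\frac1K\sum_j\int\ell_{j\gamma}(\psi_j)\,dG_j(\gamma)+\delta^{-1/8}K^{-1/2}\sum_j\int\E_\gamma\psi_j\,d\nu_j(\gamma).
\]
Steps 1--3 construct, for each $(G,\nu)$, functions obeying the stated uniform bound with $J\le C\delta^{1/8}$.

\emph{Step 1: a dominating prior.} Let $\kappa=\delta^{1/4}$, $H_j=|\nu_j|+\{1-|\nu_j|(\Gamma_j)\}G_j$, and $\bar G_j=(1-\kappa)G_j+\kappa H_j$. Then $a_j=d\nu_j/d\bar G_j$ satisfies $|a_j|\le1/\kappa$. In Steps 1--3, $\E$ refers to the product prior $\bar G$, and $U$ and $g_j$ are those supplied for $\bar G$. Put
\[
\bar a_j=\E\{a_j(\gamma_j)\mid D_j\},\qquad v=\sum_j\E\bar a_j^2,\qquad v_*=\max(v,\kappa^{-2}),
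\]
taking versions with $|\bar a_j|\le1/\kappa$ everywhere. Since $\E S_\phi=0$ and $\E S_\phi^2\le C_0$, condition (b) and the Cauchy--Schwarz inequality give $\var(U)\le C$. The $g_j$ are orthogonal projections of $U$ onto mutually orthogonal spaces, so $\sum_j\E g_j^2\le\var(U)$.

\emph{Step 2: the projections are nearly orthogonal to the bias direction.} Let $t=(\delta/v_*)^{1/2}$. Since $t|a_j-\E a_j|\le2\delta^{1/2}\le1/2$, the measures $\{1+t(a_j-\E a_j)\}\bar G_j$ form a product prior. The likelihood ratio of the data under this prior, relative to $\bar G$, is
\[
\prod_j\{1+t(\bar a_j-\E a_j)\}=1+t\sum_j(\bar a_j-\E a_j)+L.
\]
By independence and $t^2v\le\delta$, the remainder has $\E L=0$ and $\E L^2\le e^\delta-1-\delta\le\delta^2$. By (a), the means of $U$ under the two priors differ by at most $2\delta$. Hence
\begin{equation}\label{orth}
\Big|\sum_j\E(g_j\bar a_j)\Big|\le\frac{2\delta+\var(U)^{1/2}\delta}{t}\le C(\delta v_*)^{1/2}.
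\end{equation}

\emph{Step 3: removing the bias.} Let $u=\sum_j\E([g_j]_\lambda\bar a_j)$. By (\ref{orth}) and (c), $|u|\le C(\delta v_*)^{1/2}$. Define
\[
\psi_j=K^{1/2}\big([g_j]_\lambda-u\bar a_j/v_*\big).
\]
The correction $u\bar a_j/v_*$ is bounded by $C\delta^{1/2}$, which gives the required uniform bound. Also $u^2v/v_*^2\le C\delta$, so $\sum_j\E(K^{-1/2}\psi_j-g_j)^2\le C\delta$.

The statistic $U$ does not involve $\gamma_j$, and the prior is a product, so $\E(U\mid\gamma_j,D_j)=\E(U\mid D_j)$. Thus $K^{-1/2}\sum_j\E(g_j\phi_{j\gamma_j})=\E(US_\phi)$, and by (b),
\[
\frac1K\sum_j\int\ell_{j\gamma}(\psi_j)\,d\bar G_j\le\var(U)-2\E(US_\phi)+w_{\bar G}+C\delta^{1/2}\le C\delta^{1/2}.
\]
Since $\ell_{j\gamma}\ge-C_0$, the same average under $G$ is at most $(C\delta^{1/2}+\kappa C_0)/(1-\kappa)\le C\delta^{1/4}$. Next,
\[
K^{-1/2}\sum_j\int\E_\gamma\psi_j\,d\nu_j=K^{-1/2}\sum_j\E(\bar a_j\psi_j)=u(1-v/v_*).
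\]
This is zero if $v\ge\kappa^{-2}$. Otherwise its absolute value is at most $C\delta^{1/2}/\kappa=C\delta^{1/4}$. Hence $J\le C\delta^{1/8}$.

\emph{Step 4: duality.} We use the following minimax theorem \citep[Theorem 2]{fan}. Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space and let $\mathcal Y$ be a convex set. If a real function $J$ is convex and lower semicontinuous on $\mathcal X$ and concave on $\mathcal Y$, then $\min_{\mathcal X}\sup_{\mathcal Y}J=\sup_{\mathcal Y}\min_{\mathcal X}J$.

Take for $\mathcal X$ the product of the $L^\infty$ balls of radius $K^{1/2}(\lambda+C\delta^{1/2})$, which is weak-star compact. Take for $\mathcal Y$ the set of tuples $(G_j,\nu_j)_{j\le K}$, on which $J$ is affine. The terms of $J$ that are linear in $\psi$ are weak-star continuous. The term $\E_\gamma\psi_j^2$ is the supremum of $2\E_\gamma(\psi_jg)-\E_\gamma g^2$ over bounded $g$, so it is convex and lower semicontinuous. Hence one $\psi\in\mathcal X$ satisfies
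\[
\frac1K\sum_j\sup_\gamma\ell_{j\gamma}(\psi_j)+\delta^{-1/8}K^{-1/2}\sum_j\sup_\gamma|\E_\gamma\psi_j|\le C\delta^{1/8}.
\]
The first term is at least $-C_0$ and the second is nonnegative, which gives both conclusions. \hfill$\square$

\subsection*{Proof of Theorem~\ref{t1}}
(i) Let $W=[N^{1/2}(\hat\beta-\beta)]_M$. The truncation is bounded and 1-Lipschitz, so for fixed $M$, (\ref{lin}) gives $\E|W-[\bar A^{-1}S_\phi]_M|^2=o(1)$. By Lemma~\ref{s1}(b), if $M\to\infty$ slowly enough,
\begin{equation}\label{l2}
\E|W-\bar A^{-1}S_\phi|^2=o(1).
\end{equation}
Fix $\beta=b$, so that $W$ is a statistic, and fix a coordinate $k$. For a product prior $G$, let $A_G=\E_G\bar A$ and $U=e_k^\top A_GW$. By (\ref{l2}), $\E_\Theta U=o(1)$. Under $G$ the matrix $\bar A$ is an average of independent bounded matrices, so $\E_G\|\bar A-A_G\|^2\le C/K$. Using $\E_\Theta|\bar A^{-1}S_\phi|^2\le C$, we obtain
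\[
\E_G(U-e_k^\top S_\phi)^2\le o(1)+C\,\E_G\|A_G-\bar A\|^2=o(1),
\]
uniformly in $b$ and $G$.

Apply Lemma~\ref{l1} with $\phi_{j\gamma}=e_k^\top\phi_j(b,\gamma)$ and $w_{j\gamma}=\E_\gamma\phi_{j\gamma}^2$. We have just checked (a) and (b) for some $\delta\to0$, and (c) holds with $\lambda=2\mu_+M$. Here $\ell_{j\gamma}(\psi)=\E_\gamma(\psi-\phi_{j\gamma})^2$. Combining the $p$ coordinates gives $\Lambda(\phi)\le C\delta^{1/8}\to0$.

(ii) Linearity of efficient estimators goes back to \citet{hajek72}. In our setting, Lemma~\ref{s2} with $V=\bar I^{-1}$ gives
\[
\E|W-\bar I^{-1}S_s|^2=\mathrm{tr}\,\bar I^{-1}-2\,\mathrm{tr}\,\bar I^{-1}+\mathrm{tr}\,\bar I^{-1}+o(1)=o(1).
\]
Since $W=N^{1/2}(\hat\beta-\beta)$ with probability $1-o(1)$, (\ref{lin}) holds with $\phi=s$, and part (i) applies. \hfill$\square$

\subsection*{Proof of Theorem~\ref{t2}}
\emph{Step 1: tuning constants.} We have $\eta=\rho^4\to0$ and $K^{-1/4}\le\epsilon\le\eta^4$. In particular $\rho^{-2}\le K^{1/32}\le K^{1/2}r_0$, so $T$ is well defined and $\rho^{-2}\le R<\rho^{-3}$. For large $K$, $\rho^T\ge K^{-1/2}$, which gives $T\le2\log K/\log(1/\eta)$ and the claims on the number of queries. The fraction of sites used before line 5 is at most $\pi=C(\epsilon+R^{-3/2})$. Therefore
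\begin{equation}\label{small}
\eta+\pi^{1/2}+K^{-1/2}=o(\rho),\qquad(\eta+\pi)R\to0.
\end{equation}

\emph{Step 2: the messages.} Let $|h|\le r$ and $K^{-1/2}\le r\le\bar r$, and let primes refer to $\theta_j^b$. By the choice of $\psi_j^b$ and $\eta$,
\[
\frac1K\sum_j\E'|\psi_j^b-\phi_j'|^2\le\eta^2,\qquad\frac1K\sum_j|\E'\psi_j^b|\le\eta^2K^{-1/2}\le\eta r.
\]
Let $A_j=\E(\phi_js_j^\top)$. By (\ref{cont}) for $s$ and $\phi$, the average of $\|\E'(\psi_j^bs_j'^\top)-A_j\|$ is at most $C\eta$. Moreover,
\[
\|(\chi_j-\phi_j)q_j\|\le\|\chi_j(q_j-q_j')\|+\|(\chi_j-\phi_j')q_j'\|+\|\phi_j'q_j'-\phi_jq_j\|,
\]
and the middle term is at most $\|(\psi_j^b-\phi_j')q_j'\|+\omega(\eta r)$ by (\ref{mom}). Lemma~\ref{s3} now gives
\begin{equation}\label{close}
\frac1K\sum_j\E|\chi_j-\phi_j|^2\le C\eta^2,\qquad\frac1K\sum_j|\E\chi_j-A_jh|\le C\eta r.
\end{equation}
In particular (\ref{msg}) holds with $A_j^b=A_j$. The rest of the proof uses only (\ref{close}), which is preserved by the rounding in Remark~\ref{r:bits}. The bit count there follows from $|\chi_j|\le K^{1/2}/\eta$ and $\eta\ge K^{-1/16}$.

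\emph{Step 3: the updates.} With probability $1-o(1)$, $n^{1/2}|b_0-\beta|\le r_0$. The points in line 2 are then within $\bar rn^{-1/2}$ of $\beta$. Only $O(\epsilon K)$ sites have been used at that stage, so Lemma~\ref{s4}(a) gives
\[
\hat A-\bar A=O\{\eta+\epsilon^{1/2}+(K\epsilon)^{-1}\}+O_P(\epsilon^{-3/2}K^{-1/2})=O_P(\eta).
\]
Hence $Q=\hat A^{-1}$ meets the conditions of Lemma~\ref{s4}(b) with probability $1-o(1)$. Thus $h=n^{1/2}(\beta-b_T)$ satisfies $K^{1/2}|h|\le R$ with probability $1-o(1)$.

\emph{Step 4: the last query.} Let $\Rem$ be the set of remaining sites. Their data are independent of the past. Conditionally on a past for which $K^{1/2}|h|\le R$, (\ref{close}) and the boundedness of the $A_j$ give
\[
K^{-1/2}\sum_{j\in\Rem}(\chi_j-\E\chi_j-\phi_j)=O_P(\eta),\qquad K^{-1/2}\sum_{j\in\Rem}\E\chi_j=K^{1/2}\bar Ah+O\{(\eta+\pi)R\}.
\]
The set $\Rem$ is independent of the data, so $K^{-1/2}\sum_{j\notin\Rem}\phi_j=O_P(\pi^{1/2})$. By (\ref{small}), $K^{1/2}\bar\chi=S_\phi+K^{1/2}\bar Ah+o_P(1)$. Consequently
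\[
N^{1/2}(\tilde\beta-\beta)=\hat A^{-1}S_\phi+(\hat A^{-1}\bar A-I_p)K^{1/2}h+o_P(1)=\bar A^{-1}S_\phi+o_P(1),
\]
because $\eta R\to0$. Finally, (\ref{close}) gives $\hat\Sigma=K^{-1}\sum_j\phi_j\phi_j^\top+O_P(\eta+\pi)$. This equals $\bar\Sigma+o_P(1)$ by the weak law for uniformly integrable arrays. \hfill$\square$

\subsection*{Proof of Corollary~\ref{c1}}
Theorem~\ref{t1} shows that (i) implies (ii). Condition (\ref{mom}) implies Lindeberg's condition along every sequence of configurations. Hence Theorem~\ref{t2} shows that (ii) implies (iii), and it gives the chi-squared limit. The output of Algorithm 1 is a randomized pooled estimator, so (iii) implies (i). The last assertion follows from Theorems~\ref{t1}(i) and \ref{t2}, since both estimators satisfy (\ref{lin}). \hfill$\square$

\subsection*{Proof of Proposition~\ref{p1}}
We use the inner product argument of \citet{chor}. Let $\B=[-1,1]$, $\gamma=(u,v)\in\{0,1\}^m\times\{0,1\}^m$, and $\iota=u^\top v\bmod2$. Each site observes a fair coin, the vector $u$ or $v$ according to the coin, and an independent $X_j\sim\mathcal N(\beta+K^{-1/4}\iota,1)$. Assumptions~\ref{a2} and \ref{a3} hold with $\gamma^b=\gamma$. The mean of $\lceil K^{1/2}\rceil$ of the $X_j$ is a pilot with $\epsilon=K^{-1/5}$. The pooled data reveal $\iota$ with probability $1-2^{1-K}$, and $\bar X-K^{-1/4}\iota$ is efficient.

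Now draw $(u,v)$ uniformly and set $\beta=-K^{-1/4}\iota$. The $X_j$, the coins and the protocol's randomness are then independent of $(u,v)$. Conditionally on them, the transcripts partition the pairs $(u,v)$ into at most $2^{m/4}$ product sets. The matrix $\{(-1)^{u^\top v}\}$ has norm $2^{m/2}$, so $|\E\{(-1)^\iota1_F\}|\le2^{-m/2}$ for each product set $F$. Any guess of $\iota$ from the transcript is therefore wrong with probability at least $(1-2^{-m/4})/2$. An estimate with error less than $K^{-1/4}/2$ determines $\iota$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{t3}}
\emph{Step 1: surrogate scores.} Fix $\beta=b$. Let $W$ be as in Lemma~\ref{s2}, define $W_{-j}$ likewise from $\hat\beta_{-j}$, and put $\Delta=\max_j|W-W_{-j}|$. If $M$ grows slowly enough, $\E\Delta^2=o(1)$. We apply Lemma~\ref{l1} with $\phi=s$ and $U=w_GW$.

Condition (a) follows from Lemma~\ref{s2}. Since $\var_G(\bar w)\le C/K$ and $\bar w\ge\mu_-$, that lemma also gives
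\[
\var_G(U)\le w_G^2\,\E_G(1/\bar w)+o(1)=w_G+o(1),\qquad\E_G(US_s)=w_G+o(1),
\]
which imply (b). Under $G$, $W_{-j}$ is independent of $D_j$, so $|g_j|\le\mu_+\{\E_G(\Delta\mid D_j)+\E_G\Delta\}$. With $\lambda=2\mu_+\sup_\Theta\E_\Theta\Delta\to0$, orthogonality of the projections of $\Delta$ yields
\[
\sum_j\E_G(|g_j|-\lambda)_+^2\le\mu_+^2\sum_j\var_G\{\E_G(\Delta\mid D_j)\}\le\mu_+^2\var_G(\Delta)=o(1).
\]
This is (c). We obtain functions $\psi_j^b$ and a sequence $\zeta\to0$ with the following properties. Let primes refer to $\theta_j^b$, and put $\sigma_j^2=\E'(\psi_j^b)^2$ and $A_j^b=\E'(\psi_j^bs_j')$, with averages $\bar\sigma^2$ and $\bar A^b$. Then
\begin{equation}\label{gen}
|\psi_j^b|\le\zeta K^{1/2},\qquad K^{-1/2}\sum_j|\E'\psi_j^b|\le\zeta,\qquad2\bar A^b\ge\bar\sigma^2+\bar w'-\zeta.
\end{equation}
Since also $\bar A^b\le\mu_+^{1/2}\bar\sigma$, both $\bar A^b$ and $\bar\sigma$ lie in a fixed interval $[c_1,C_1]$ with $0<c_1<C_1$. For $|h|\le\bar r$ we have $\bar w'=\bar w+o(1)$, so the inequality between arithmetic and geometric means gives $\bar A^b/\bar\sigma\ge\bar w^{1/2}-o(1)$.

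\emph{Step 2: the updates.} Let $\eta=\max\{\omega(\bar r^{1/2}),\zeta\}^{1/2}$. By (\ref{gen}) and Lemma~\ref{s3}, (\ref{msg}) holds. Run lines 1 and 4 of Algorithm 1 with $Q=1/C_1$ and $\rho=(1-c_1/C_1)^{1/2}$. Choose $T=O(\log K)$ so that $R\to\infty$, $R\le\eta^{-1/4}$ and $\lceil R^2\rceil\le L_K$. Then $\pi\to0$ and $|1-Q\bar A^b|\le\rho^2$. By Lemma~\ref{s4}(b), the event $\mathcal E$ that $\beta$ lies in
\[
\mathcal J=\{b\in\B:N^{1/2}|b-b_T|\le R\}
\]
has probability $1-o(1)$. We now condition on a past in $\mathcal E$.

\emph{Step 3: the last query.} Divide $\mathcal J$ into $\lceil R^2\rceil$ equal cells. Each site in the remaining set $\Rem$ sends $\psi_j^b(D_j)$ for every midpoint $b$. With $0/0=0$, define
\[
\tau(b)=\sum_{j\in\Rem}\psi_j^b\Big/\Big\{\sum_{j\in\Rem}(\psi_j^b)^2\Big\}^{1/2}.
\]
Let $u=N^{1/2}(\beta-b)$, $A_\Rem=K^{-1}\sum_{\Rem}A_j^b$ and $\sigma_\Rem^2=K^{-1}\sum_{\Rem}\sigma_j^2$. We have $A_\Rem=\bar A^b+O(\pi^{1/2})$ and $\mu_+^{-1/2}A_\Rem\le\sigma_\Rem\le\bar\sigma$. Thus $\kappa_b=A_\Rem/\sigma_\Rem$ satisfies $\kappa\le\kappa_b\le C$, for some $\kappa=\bar w^{1/2}-o(1)$ not depending on $b$.

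Apply Lemma~\ref{s3} with $r=2RK^{-1/2}$. By (\ref{gen}) its truncation has no effect. It shows that $K^{-1/2}\sum_\Rem\psi_j^b$ has mean $A_\Rem u+O(\eta R)$, and that $K^{-1}\sum_\Rem(\psi_j^b)^2$ has mean $\sigma_\Rem^2+O(\eta)$. The latter sum has variance $O(\zeta^2)$, so it is within $C\eta$ of $\sigma_\Rem^2$ except with probability $O(\eta^2)$. Also,
\[
K^{-1}\sum_j(\E\psi_j^b)^2\le\zeta K^{-1/2}\sum_j|\E\psi_j^b|\le C\zeta R,
\]
so the former sum has variance $\sigma_\Rem^2+O(\eta)$. Its summands are bounded by $\zeta$. The Berry--Esseen inequality then gives, for each fixed $y$,
\begin{equation}\label{be}
\pr\{\tau(b)\le y\}=\Phi(y-\kappa_bu)+O(\eta R),
\end{equation}
where $\Phi$ is the standard normal distribution function. The same holds with strict inequality.

\emph{Step 4: inference.} Extend $\tau$ to be constant on cells, and set
\[
\tilde\beta=\min\mathcal J+\mathrm{Leb}\{b\in\mathcal J:\tau(b)>0\},\qquad\mathcal C=\{b\in\mathcal J:|\tau(b)|\le z\}.
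\]
The estimator is a monotone rearrangement, as in \citet{cfg}. We have $N^{1/2}(\tilde\beta-\beta)=\mathrm{Leb}(F_+)-\mathrm{Leb}(F_-)$, where $F_\pm\subset[0,2R]$ consists of those $x\ge0$ for which $\beta\pm xN^{-1/2}$ lies in $\mathcal J$ and has $\tau>0$ or $\tau\le0$, respectively. Every point is within $R^{-1}N^{-1/2}$ of its midpoint, so (\ref{be}) gives
\[
\pr(x\in F_\pm)\le\Phi(-\kappa x+C/R)+O(\eta R).
\]
Any measurable $F\subset[0,\infty)$ satisfies $\mathrm{Leb}(F)^2\le\int_F2x\,dx$. Therefore
\[
\E\{N(\tilde\beta-\beta)^2\}\le\int_0^\infty4x\,\Phi(-\kappa x+C/R)\,dx+O(\eta R^3)=1/\bar w+o(1).
\]
The coverage of $\mathcal C$ follows from (\ref{be}) at the cell containing $\beta$. Integrating the probability of inclusion, as in \citet{pratt}, gives
\[
N^{1/2}\,\E\,\mathrm{Leb}(\mathcal C)\le\int_{-\infty}^\infty\pr\{|\mathcal N(\kappa x,1)|\le z+C/R\}\,dx+O(\eta R^2)=2z\bar w^{-1/2}+o(1).
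\]
Averaging over the pasts in $\mathcal E$ completes the proof. \hfill$\square$

\subsection*{Proof of Corollary~\ref{c2}}
We drop the index $j$. Along the path that keeps $m$, $\ell$ and the law of $Z$ fixed, one observation is a Gaussian shift by $\beta\xi$. It satisfies (\ref{mom})--(\ref{cont}), and Lemma~\ref{s1}(c) gives Assumptions~\ref{a2} and \ref{a3} with $\bar I=1$.

\emph{Sufficiency.} Suppose $Kn^{1-4\nu/d}\to0$. Divide $[0,1]^d$ into $J$ equal cubes, with $J=o(n)$ and $KnJ^{-4\nu/d}\to0$. Regard the variables as vectors in $\mathbb R^n$, and let $P$ be the projection that subtracts the mean within each cube. Put $\psi^b=n^{-1/2}X^\top P(Y-bX)$ and $g=\ell-bm$. When $\beta=b$,
\[
n^{1/2}(\psi^b-s)=m^\top Pg+m^\top Pe+\xi^\top Pg-\xi^\top(I_n-P)e.
\]
Here $|Pm|^2+|Pg|^2\le CnJ^{-2\nu/d}$, and $I_n-P$ has rank at most $J$. Hence
\[
|\E\psi^b|\le Cn^{1/2}J^{-2\nu/d},\qquad\E(\psi^b-s)^2\le C(nJ^{-4\nu/d}+J^{-2\nu/d}+J/n),
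\]
and $\Lambda(s)\to0$.

For the pilot take $\bar\beta=\sum X^\top PY/\sum X^\top PX$, with sums over $\lceil K^{1/2}\rceil$ sites. Then $n^{1/2}(\bar\beta-\beta)$ is the average of the $\psi^\beta$ divided by the average of the $X^\top PX/n$. The numerator is $O_P(K^{-1/4})$ and the denominator is $1+o_P(1)$. Thus Assumption~\ref{a4} holds with $\epsilon=K^{-1/5}$, and Corollary~\ref{c1} applies.

\emph{Necessity.} Suppose an efficient pooled estimator exists, and take $b=0$. By Theorem~\ref{t1}, some $\psi$ has $\E(\psi-s)^2=o(1)$ and $\E\psi=o(K^{-1/2})$, uniformly in the nuisance parameter. We use a random-sign prior of the kind used by \citet{robins}.

Let $Z$ be uniform and take $J=\lceil n^{1/d}\rceil^d$ cubes. Fix a nonzero Lipschitz function from $[0,1]^d$ to $[0,1]$ that vanishes on the boundary. Let $u_k$ be its rescaled copy on cube $k$, and let $c_1=\sum_k\int u_k^2$, a positive constant. Put
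\[
a^2=c_2\min\{n^{-2\nu/d},(Kn)^{-1/2}\},\qquad m=a\sum_k\varsigma_ku_k,\qquad\ell=\pm m,
\]
with independent uniform signs $\varsigma_k$. For small $c_2$ these functions belong to the model. Let $P_\pm$ be the two resulting mixtures of laws of the site's data.

Given the $Z_i$, the cubes are independent. In cube $k$, which has $n_k$ observations, project $X$ and $Y$ on the direction of $\{u_k(Z_i)\}_i$. The orthogonal components are standard normal under both mixtures. Relative to the standard normal law, the two projections have joint density $e^{-t^2}\cosh\{t(x\pm y)\}$, where $t^2\le a^2n_k$. For $t\le1$, the squared Hellinger distance between these two laws is at most $2\{\E\sinh^2(t\xi)\}^2\le Ct^4$. The bound $Ct^4$ is trivial for $t>1$. Therefore
\[
H^2(P_+,P_-)\le Ca^4\sum_k\E n_k^2\le Cna^4.
\]

The statistic $s_0=n^{-1/2}X^\top Y$ has mean $\pm c_1a^2n^{1/2}$ under $P_\pm$, and $\E(s_0-s)^2\le C(a^2+na^4)\to0$. Thus $\E_\pm(\psi-s_0)^2\to0$. By the Cauchy--Schwarz inequality,
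\[
2c_1a^2n^{1/2}\le|\E_+\psi-\E_-\psi|+o(1)H(P_+,P_-)=o(K^{-1/2})+o(a^2n^{1/2}).
\]
So $a^2(Kn)^{1/2}\to0$, which forces $Kn^{1-4\nu/d}\to0$. \hfill$\square$

\section*{Appendix C: proofs of lemmas}

\subsection*{Proof of Lemma~\ref{s1}}
(a) Write $q_i'=\rho_iq_i+d_i$ with $d_i\perp q_i$, and let $H_i=\|q_i'-q_i\|$. Then $\rho_i=1-H_i^2/2\in[0,1]$ and $\|d_i\|^2=H_i^2-H_i^4/4$. Every product of distinct $\rho_i$ is at least $1-H^2/2$, so $\|\mathbf q'-\mathbf q\|^2=2-2\prod_i\rho_i\le H^2$. With $L=\sum_id_i\prod_{l\ne i}q_l$,
\[
\|\mathbf q'-\mathbf q-L\|^2=2-2\prod_i\rho_i+\sum_i\|d_i\|^2\Big(1-2\prod_{l\ne i}\rho_l\Big)\le H^2+(H^2-1)\sum_i\|d_i\|^2\le\tfrac54H^4.
\]
Finally, $d_i-x_iq_i/2$ is the component of $e_i$ orthogonal to $q_i$. Hence $\|L-\frac12\sum_ix_i\mathbf q\|^2\le\sum_i\|e_i\|^2$.

(b) Split each $x_i$ into the centred version of $x_i1(|x_i|\le1/t)$ and a remainder. The normalized sum of the first parts has fourth moment at most $Ct^{-4}$. That of the remainders has second moment at most $\omega(t)^2$. Since $t$ is arbitrary, the claim follows.

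(c) Part (b) gives (\ref{mom}). Let $q,s$ and $q',s'$ refer to one observation at $\theta$ and $\theta^b$. Then $n\|q'-q\|^2\le C|h|^2$, and part (a) gives (\ref{dqm}). With $\rho=\langle q,q'\rangle$ and $n\ge2$, the square of the left side of (\ref{cont}) for the whole site is
\[
\|s'q'\|^2+\|sq\|^2-2\rho^{n-1}\langle s'q',sq\rangle-2(n-1)\rho^{n-2}\langle s'q',q\rangle^\top\langle sq,q'\rangle.
\]
The scores are centred, so the last two inner products are $O(\|q'-q\|)$. The expression is therefore at most $\|s'q'-sq\|^2+C|h|^2$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{s2}}
First let $M\ge1$ be fixed. Uniform normality gives $\E W=o(1)$ and $\E(WW^\top)=V+O(1/M)+o(1)$.

For $x\in\B$ put $u=M^{-2}(x-\beta)$ and $b=\beta+N^{-1/2}u$, which lies in $\B$. Let $\mathbf q$ and $\mathbf q'$ be the root densities of the pooled data under $(\theta_j)_j$ and $(\theta_j^b)_j$. By (\ref{dqm}) and Lemma~\ref{s1}(a),
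\[
\|\mathbf q'-\mathbf q\|\le C|u|,\qquad\|\mathbf q'-\mathbf q-\tfrac12u^\top S_s\mathbf q\|\le C|u|^2+o(1).
\]
Since $|W|\le M$,
\[
\E'W-\E W=2\int W\mathbf q(\mathbf q'-\mathbf q)+\int W(\mathbf q'-\mathbf q)^2=\E(WS_s^\top)u+O(M^{-3})+o(1).
\]
On the other hand, $W=[u+N^{1/2}(\hat\beta-b)]_M$. Uniform normality and the bounded fourth moments of the approximating normal laws give $\E'W=u+O(M^{-3})+o(1)$. Multiplying by $M^2$, we find
\[
|\{\E(WS_s^\top)-I_p\}(x-\beta)|\le C/M+o(1).
\]
Taking differences between $x=x_k$ and $x=x_0$ gives $\|\E(WS_s^\top)-I_p\|\le C/M+o(1)$. Now let $M\to\infty$ slowly. \hfill$\square$

\subsection*{Proof of Lemma~\ref{s3}}
Let $\lambda=1/(\eta r)$. By (\ref{dqm}) and (\ref{cont}), $q-q'=\frac12h^\top s'q'+e$ with $\|e\|\le2r\eta^2$. In particular $\|q-q'\|\le Cr$. Splitting at $|s'|=r^{-1/2}$ and using (\ref{mom}) gives $\|\,|\chi||s'|q'\|\le\sigma r^{-1/2}+\lambda\eta^2$. Since $r^{1/2}\le\eta^2$,
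\[
\|\chi(q-q')\|\le\tfrac12r(\sigma r^{-1/2}+\lambda\eta^2)+\lambda\|e\|\le C\eta(1+\sigma).
\]
By this bound and the Cauchy--Schwarz inequality,
\[
\E\chi-\E'\chi=2\int\chi q'(q-q')+\int\chi(q-q')^2=\E'(\chi s'^\top)h+O\{\eta r(1+\sigma)\}.
\]
It remains to replace $\chi$ by $\psi$ under $\E'$. We have $\E'|\chi-\psi|\le\sigma^2/\lambda=\eta r\sigma^2$. Splitting again at $|s'|=r^{-1/2}$ gives $\E'(|\chi-\psi||s'|)\le\eta r^{1/2}\sigma^2+\sigma\eta^2$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{s4}}
(a) Given the past, the data at the unused sites are independent and have their original laws. The mean of the query is the average of $\E\chi_j$ over these sites, of which there are at least $(1-\pi)K$. By (\ref{msg}) and the Cauchy--Schwarz inequality, this mean is $\bar A^bh+O\{(\eta+\pi^{1/2})r\}$. The data contribute at most $C/m$ to the variance. So does the choice of sites, because a mean sampled without replacement has no larger variance than one sampled with replacement.

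(b) Let $h_t=n^{1/2}(\beta-b_t)$. Projection onto $\B$ does not increase the distance to $\beta$, and rounding adds at most $1/K\le K^{-1/2}r_{t-1}$ to $|h_t|$. If $|h_{t-1}|\le r_{t-1}$, part (a) gives
\[
|h_t|\le\{1-c+o(1)\}r_t+C|\xi_t|,\qquad\E|\xi_t|^2\le C/m_t.
\]
The conditional probability that $|h_t|>r_t$ is then at most $C/(m_tr_t^2)\le CR^{-1/2}\rho^{T-t}$. Summing over $t$ completes the proof. \hfill$\square$

\end{document}
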